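# How far tail entropy powers can overstate local intrinsic dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Bailey, Houle and Ma showed that when a smooth distance distribution has local intrinsic dimensionality (LID) $d>1$, its normalized tail entropy power of each order tends to an explicit function of $d$. We determine how far this relationship can be reversed. If the entropy powers of all orders have these limits, then neighborhood probability grows with exponents between 1 and $d$. This range is sharp even for typical queries. For every $s\in[1,d]$, we construct a distribution in infinite-dimensional Hilbert space such that, at almost every query, the distance distribution is continuously differentiable near zero and has growth index $s$, while all entropy powers report $d$. We also construct distributions in the Manhattan plane that have growth index 1 at almost every query, and for which any one chosen order reports an arbitrarily large finite dimension.

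*Keywords:* tail entropy, entropy power, Tsallis entropy, local intrinsic dimension, regular variation

## 1. Introduction

The local dimension of a data distribution describes how quickly the probability of a neighborhood grows with its radius. If $F$ is the distribution function of the distance from a query, the LID model [2] measures this growth by the limit of $rF'(r)/F(r)$ as $r\to0$.

Bailey, Houle and Ma [1] proved that when this limit exists and exceeds 1, it determines the limit of the normalized tail entropy power of every order. They then inverted the Shannon formula to estimate LID, and used entropy powers in place of LID as classification features. Both applications raise the converse question of what the entropy powers reveal about dimension.

We measure the true dimension by the *growth index*, the exponent $s$ for which $F(tw)/F(w)\to t^s$ as $w\to0$. It agrees with the LID whenever the latter exists. Our contributions are as follows.

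- **A sharp range.** If the entropy powers of all orders tend to their values for LID $d>1$, then the growth index, when it exists, lies in $[1,d]$. Every value in this range occurs at almost every query of some distribution in $\ell^2$.
- **All possible limits.** For growth index $s\ge1$ and bounded $rF'(r)/F(r)$, we describe all families of positive limits that the entropy powers can have. Each occurs at almost every query of a distribution in $\ell^2$, with $F$ continuously differentiable and strictly increasing near zero.
- **A planar example.** Under the Manhattan distance in $\mathbb R^2$, the entropy power of any one chosen order can report an arbitrarily large finite dimension at almost every query, although the growth index is 1. Here we prove only absolute continuity of $F$.

Thus the existence of the LID cannot be weakened to the existence of a growth index in the entropy power theorems of [1], even after discarding a null set of queries.

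## 2. Related Work

The closest results are those of [1] and its companion [3], which treats further entropies and divergences. Both assume that the LID exists. Schulte and Rügamer [4] show that common estimators fail to track the dimension of neural representations. Their findings concern estimates from finite samples, whereas ours concern exact population limits.

In extreme value theory, existence of the LID is a von Mises condition, and existence of a growth index is regular variation. The former is equivalent to locally uniform convergence of the densities of extremes [5]. Entropy convergence for extremes has been proved under monotone density or von Mises assumptions [6, 7]. It is classical that an oscillating density can violate the von Mises condition while preserving regular variation. That observation concerns one distance distribution. Our task is to make a single geometry produce prescribed entropies from almost all of its own points.

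The product form of our limit laws is analogous to the representation of generalized unimodal laws [8]. The Hilbert space construction perturbs the screw lines of von Neumann and Schoenberg [10], using Schoenberg's embedding criterion [9]. The planar construction accumulates small folds, in the spirit of Preiss's unrectifiable measures with flat tangents [11]. Its Gamma limit is a discrete version of the classical limit for Yule processes [12].

## 3. Local Intrinsic Dimensionality

Throughout, $F$ is a distribution function with $F(0)=0$ and $F(r)>0$ for $r>0$, absolutely continuous near zero.

**Definition 1 ([2]).** *Let $\mathrm{ID}_F(r)\triangleq rF'(r)/F(r)$. The LID of $F$ is $\mathrm{ID}^*_F\triangleq\lim_{r\to0^+}\mathrm{ID}_F(r)$, if this limit exists.*

**Definition 2 (Growth Index).** *$F$ has growth index $s$ if $F(tw)/F(w)\to t^s$ as $w\to0^+$, for every $t\in(0,1)$.*

Integrating $\mathrm{ID}_F(r)/r$ shows that LID $s$ implies growth index $s$. In turn, growth index $s$ implies that the pointwise dimension $\lim_{r\to0}\ln F(r)/\ln r$ equals $s$.

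## 4. Tail Entropy Power and LID

### 4.1. Definitions of Tail Entropy Powers

Let $U$ be uniform on $(0,1)$. For a random variable $Y\ge0$ of mean 1 and an order $q>0$, put
$$M_q(Y)\triangleq(\mathbb EY^q)^{1/(1-q)}\quad(q\ne1),\qquad M_1(Y)\triangleq\exp(-\mathbb E\,Y\ln Y).$$
These quantities are multiplicative over independent factors.

**Definition 3 (Normalized Tail Entropy Power).** *Regard $Y_w(u)\triangleq wF'(wu)/F(w)$ as a random variable on $(0,1)$. Then $\mathrm{nHP}_q(F,w)\triangleq M_q(Y_w)$.*

This is the definition of [1] after a change of variable, with $q=1$ the Shannon case. For $d\ge1$, let $P_q(d)\triangleq M_q(dU^{d-1})$, so that
$$P_q(d)=\left(\frac{d^q}{1+q(d-1)}\right)^{1/(1-q)},\qquad P_1(d)=\frac1d\,e^{1-1/d}.$$
On $[1,\infty)$, each $P_q$ decreases strictly from 1 to 0.

**Theorem 1 ([1, Theorems 5 and 6]).** *If $F$ is continuously differentiable and strictly increasing near zero, and $\mathrm{ID}^*_F=d>1$, then $\mathrm{nHP}_q(F,w)\to P_q(d)$ as $w\to0^+$, for every $q>0$.*

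Table 1 compares this with our examples.

*Table 1: Growth indices and limits of tail entropy powers.*

| Setting | Growth index | Limit of $\mathrm{nHP}_q$ |
|---|---|---|
| LID exists (Theorem 1) | $d>1$ | $P_q(d)$ |
| $\ell^2$, almost every query (Theorem 4) | any $s\ge1$ | $P_q(s)M_q(W)$, for any bounded $W\ge0$ of mean 1 |
| $\ell^2$, almost every query (Corollary 1) | any $s\in[1,d]$ | $P_q(d)$ |
| Manhattan plane, almost every query (Theorem 5) | 1 | $M_q(G_m)$, for $G_m$ Gamma of shape $1/m$ and mean 1 |

### 4.2. Technical Preliminaries

Fix $s\ge1$, let $\alpha=2/s$, and define
$$\psi_0(t)=\int_{\mathbb R}(1-\cos\xi t)\,\sigma(\xi)\,d\xi .$$
For $s>1$, take $\sigma(\xi)=c|\xi|^{-1-\alpha}$, with $c$ chosen so that $\psi_0(t)=|t|^\alpha$. For $s=1$, take $\sigma(\xi)=(2+|\xi|)^{-3}\ln^6(2+|\xi|)$. Differentiating and splitting the integral at $|\xi|=1/t$ then gives $\psi_0'(t)\sim\frac27t\ln^7(1/t)$. In both cases, as $t\to0^+$,
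$$t\psi_0'(t)/\psi_0(t)\to\alpha,\qquad t\ln^6(2/t)=o(\psi_0'(t)).\tag{1}$$

Let $\nu$ range over finitely supported signed measures on $[0,1]$ of total mass zero. For a symmetric kernel $K$, write $Q_K(\nu)=-\iint K\,d\nu\,d\nu$. We identify an even function $C$ with the kernel $C(x-y)$. Schoenberg's criterion [9] states that a symmetric kernel vanishing on the diagonal is the squared distance of a map into Hilbert space if and only if $Q_K\ge0$.

We use the conventions $h(y)=\int\hat h(\xi)e^{i\xi y}d\xi$ and $\hat\nu(\xi)=\int e^{i\xi y}d\nu(y)$. Then $\mathcal E(\nu)\triangleq Q_{\psi_0}(\nu)=\int|\hat\nu|^2\sigma$. For continuous $h$ of compact support, the Cauchy–Schwarz inequality gives
$$\nu(h)^2\le\|h\|^2\mathcal E(\nu),\qquad\text{where }\ \|h\|^2\triangleq\int|\hat h|^2/\sigma.\tag{2}$$
Since $\int(1+|\xi|)^{-4}/\sigma<\infty$, this norm is finite when $h$ is also piecewise smooth.

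The first lemma dominates a rapid oscillation by a small translation-invariant kernel.

**Lemma 1.** *Let $\beta$ be continuous, piecewise smooth and supported in $[0,1]$. For $0<\delta\le1/4$, let $h(y)=\sum_j\delta\beta(y/\delta-j)$, summed over at most $1/\delta$ consecutive integers. There is an even $C^1$ function $C$ with $C(0)=0$ such that $\nu(h)^2\le Q_C(\nu)$ for all $\nu$, and*
$$|C'(t)|\le\frac{c_\beta}{\ln(1/\delta)}\,t\ln^6(2/t)\qquad(0<t\le1).$$

**Proof:** Implied constants depend only on $\beta$. For $n\ge2$, let $\Xi_n=\{\xi:2\pi(n-2)\le\delta|\xi|<2\pi(n-1)\}$. The bound $|\hat\beta(\xi)|\lesssim(1+|\xi|)^{-2}$ and the $L^1$ bound for the Dirichlet kernel give
$$\int_{\Xi_n}|\hat h|\lesssim\delta n^{-2}\ln(1/\delta).$$
Set $\omega=n^{-1}\ln^2n$ on $\Xi_n$, so that $\int|\hat h|/\omega\lesssim\delta\ln(1/\delta)$. Define
$$C(t)=\Big(\int|\hat h|/\omega\Big)\int|\hat h(\xi)|\,\omega(\xi)(1-\cos\xi t)\,d\xi .$$
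Then $\nu(h)^2\le Q_C(\nu)$ by Cauchy–Schwarz. Differentiating under the integral,
$$|C'(t)|\lesssim\delta\ln^2(1/\delta)\sum_{n\ge2}\frac{\ln^2n}{n^2}\min\{1,nt/\delta\}.$$
This is $O(t\ln^5(1/t))$ for $t<\delta$, and $O(\delta\ln^2(1/\delta))$ for $t\ge\delta$. Each bound implies the claim in its range. □

The second lemma turns corners into cusps. We use it to make densities continuous.

**Lemma 2.** *For every $\epsilon>0$ there is a continuous function $e$, supported in $[0,\epsilon]$ and $C^1$ on $(0,\infty)$, with $|e|\le\epsilon$, $\|e\|\le\epsilon$, $e'\ge-\epsilon$, and $e'(y)\to\infty$ as $y\to0^+$.*

**Proof:** Let $\phi$ be supported in $[0,1]$, smooth on $(0,\infty)$, and equal to $y$ on $[0,1/2]$. Put $\phi_\tau(y)=\tau\phi(y/\tau)$. As $|\hat\phi_\tau(\xi)|\lesssim\min\{\tau^2,\xi^{-2}\}$, dominated convergence gives $\|\phi_\tau\|\to0$ as $\tau\to0$.

Choose $\tau_1\le\epsilon$ and $\tau_{j+1}<\tau_j/2$ with $\|\phi_{\tau_j}\|\le2^{-j}$. At each $y>0$, at most one term of $\sum_j\phi_{\tau_j}$ has negative derivative. The number of terms with derivative 1 tends to infinity as $y\to0^+$. A small positive multiple of this sum is the required function. □

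The last lemma is for the planar example.

**Lemma 3.** *Fix integers $m,n\ge1$. Start with $N_0=1$ individual. At step $j\ge0$, independently replace each individual by $2m+1$ individuals with probability $1/(m(n+2j))$, and otherwise keep it. Then $nN_j/(n+2j)$ converges in every $L^p$, $p<\infty$, to a variable $V_n$. For fixed $m$, each moment of $V_n$ is bounded in $n$, and $V_n$ tends in law to the Gamma distribution of shape $1/(2m)$ and mean 1.*

**Proof:** The normalized sequence is a martingale. For an integer $p\ge1$, let $\Pi(N)=\prod_{l=0}^{p-1}(N+2ml)$, and let $\Delta$ be the forward difference with step $2m$. With $i=n+2j$, Newton's difference formula gives
$$\mathbb E[\Pi(N_{j+1})\mid N_j=N]=\sum_{l=0}^p\binom Nl\frac{\Delta^l\Pi(N)}{(mi)^l}=\Pi(N)\Big(1+\frac{2p}i+O(i^{-2})\Big).$$
Here we used $N\Delta\Pi(N)=2mp\,\Pi(N)$ and $\Delta^l\Pi(N)=O(N^{p-l})$. Hence, uniformly in $j$,
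$$\mathbb E\,\Pi(N_j)=\Pi(1)\Big(\frac{n+2j}n\Big)^p(1+O(1/n)).$$
The martingale is therefore bounded in every $L^p$, and $\mathbb EV_n^p=\Pi(1)(1+O(1/n))$. The numbers $\Pi(1)$ are the moments of the stated Gamma law, which is determined by its moments. □

### 4.3. Bounds on the Growth Index

Both results of this subsection rest on the identity
$$Y_w(tu)=\theta\,Y_{tw}(u),\qquad\theta=\frac{F(tw)}{tF(w)},\qquad 0<t,u<1.\tag{3}$$

**Theorem 2.** *Let $d>1$. Suppose that $\mathrm{nHP}_q(F,w)\to P_q(d)$ for every $q$ in a nonempty open interval of positive orders. Then, for every $t\in(0,1)$,*
$$t^d\le\liminf_{w\to0^+}\frac{F(tw)}{F(w)}\le\limsup_{w\to0^+}\frac{F(tw)}{F(w)}\le t .$$

**Proof:** Put $Y=dU^{d-1}$. The variables $Y_w$ have mean 1, so their laws are tight. For $q$ in the interval, a larger order gives uniform integrability of $Y_w^q$. Every subsequential limit thus has the same $q$-th moments as $Y$. By uniqueness of the Mellin transform, its law agrees with that of $Y$ on $(0,\infty)$, and hence everywhere. So $Y_w\to Y$ in law.

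Fix $t$, and take any sequence $w\to0$ along which $\theta\to\theta_0\in[0,1/t]$. By (3), $\mathrm{Law}(Y_w)\ge t\,\mathrm{Law}(\theta Y_{tw})$ as measures. In the limit,
$$\mathrm{Law}(Y)\ge t\,\mathrm{Law}(\theta_0Y).$$
Comparing supports gives $\theta_0\le1$. Evaluating on $[0,\theta_0d]$ gives $\theta_0^{1/(d-1)}\ge t$. These are the two claimed bounds. □

**Theorem 3.** *Let $F$ have growth index $s\ge1$.*

*(a) For every $q>0$, $\limsup_{w\to0^+}\mathrm{nHP}_q(F,w)\le P_q(s)$.*

*(b) Suppose that $\mathrm{ID}_F$ is bounded near zero and that every $\mathrm{nHP}_q(F,w)$ has a positive limit. Then there is a bounded $W\ge0$ of mean 1 such that these limits equal $P_q(s)M_q(W)$.*

**Proof:** (a) By Jensen's inequality, averaging $Y_w$ over each of $N$ equal subintervals of $(0,1)$ cannot decrease $M_q$. The averages converge to those of $su^{s-1}$. Let $w\to0$ and then $N\to\infty$.

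(b) The functions $R_w(u)=Y_w(u)/(su^{s-1})$ are uniformly bounded on $[1/2,1]$, since $Y_w(u)\le\mathrm{ID}_F(wu)/u$. They converge weakly to 1 there.

For $q\ne1$, let $m_q=\lim\mathbb EY_w^q$. By (3), $\int_0^tY_w^q\to m_qt^{1+q(s-1)}$. Hence $R_w^q$ converges weakly to the constant $m_q/P_q(s)^{1-q}$.

Likewise, with $m_1=\lim\mathbb E\,Y_w\ln Y_w$, we have $\int_0^tY_w\ln Y_w\to t^s((s-1)\ln t+m_1)$. Hence $R_w\ln R_w$ converges weakly to $m_1+\ln P_1(s)$.

Take for $W$ a subsequential limit in law of $R_w$ evaluated at a uniform point of $[1/2,1]$. □

### 4.4. Examples in Hilbert Space

Our main result is that everything permitted by Theorem 3(b) occurs at typical queries.

**Theorem 4.** *Let $s\ge1$, and let $W\ge0$ be a bounded random variable of mean 1. There is a continuous injection $X:[0,1]\to\ell^2$ such that, for almost every $x$, the function $F_x(r)=\Pr(\|X(U)-X(x)\|_2\le r)$ has the following properties.*

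*(a) On some interval $[0,r_x]$, it is continuously differentiable and strictly increasing, and $\mathrm{ID}_{F_x}$ is bounded.*

*(b) It has growth index $s$. If $s>1$, then $F_x(r)\sim2r^s$.*

*(c) For every $q>0$, $\mathrm{nHP}_q(F_x,w)\to P_q(s)M_q(W)$.*

We perturb the squared distance $\psi_0(x-y)$ separately in each dyadic range of $|x-y|$. A query has neighbors on both sides, and their contributions to the density would ordinarily oscillate out of phase. A fold in the left-hand perturbation aligns them.

**Proof:** *Step 1: profiles.* Choose $L\ge1$ and a 1-periodic function $g$ with $0\le g\le L$ such that $g(U)$ has the law of $W$. Convolution with Poisson kernels gives smooth periodic functions $g_k$ of mean 1, with $0<g_k\le L$ and $g_k\to g$ in $L^1[0,1]$.

For each $k\ge2$ we build one layer, mostly suppressing the index $k$. Put $\eta=2^{-k}$, and let $A$ be the inverse of $z\mapsto\int_0^zg_k$. Then $A(v+1)=A(v)+1$, and $A$ carries Lebesgue measure to the density $g_k$.

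Define a continuous function $B$ by setting $B=A$ on $[0,1-\eta]$, interpolating linearly to $B(1)=-1$, and requiring $B(v+1)=B(v)-1$. The slopes of $A$ and $B$ have modulus at least $1/L$, and
$$A(v)\equiv B(v)\pmod 1\quad\text{whenever }v-\lfloor v\rfloor\le1-\eta.\tag{4}$$
The functions $a(v)=A(v)-v$ and $b(v)=B(v)+v$ are 1-periodic, vanish at the integers, and have modulus at most 2.

*Step 2: kernels.* Divide $[0,1]$ into closed cells of length $4^{-k}$. The *core* of a cell is obtained by removing length $8^{-k}$ from each end. For each cell $I$, fix a smooth $\chi_I$ with values in $[0,1]$, supported in the interior of $I$ and equal to 1 on its core.

Call a pair of cells $(I,J)$ *active* if $y-x\in S_k\triangleq(2^{-k},2^{1-k})$ for all $x\in I$ and $y\in J$. Let $\kappa_{IJ}$ be the value of $\psi_0'$ at the distance between their centers.

Let $\delta=\delta_k\le16^{-k}$ be a power of 2, to be chosen in Step 3. Put $a_J(y)=\delta a(y/\delta)$ and $b_J(y)=\delta b(y/\delta)$ on the core of $J$, and zero elsewhere. The functions $y+a_J(y)$ and $-y+b_J(y)$ are piecewise smooth, with $O(1)$ break points in any interval of length $\delta$.

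On each side of each break point, add a translated and possibly reflected copy of the function of Lemma 2, with its sign chosen to steepen the existing slope. For small $\epsilon$ this gives functions $a_J^*,b_J^*$ with two properties.

- The changes are supported in the interior of $J$, within $\eta\delta$ of the break points. They have modulus at most $\eta\delta$, and their norms $\|\cdot\|$ are as small as we wish.
- Between break points, $y+a_J^*(y)$ and $-y+b_J^*(y)$ are $C^1$, with slopes of modulus at least $1/(2L)$. These moduli tend to infinity at every break point.

Define $K_k(x,y)=H_k(x,y)+H_k(y,x)$, where
$$H_k(x,y)=\sum_{(I,J)\text{ active}}\kappa_{IJ}\big[\chi_I(x)a_J^*(y)+b_I^*(x)\chi_J(y)\big].$$

*Step 3: embedding.* Apply the weighted arithmetic-geometric mean inequality to each product in $Q_{K_k}$, and then apply (2) to the cutoffs. This gives
$$|Q_{K_k}(\nu)|\le2^{-k-1}\mathcal E(\nu)+\Theta_k\sum_J\big[\nu(a_J^*)^2+\nu(b_J^*)^2\big],$$
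where $\Theta_k$ does not depend on $\delta$ or $\epsilon$.

Let $C_k$ be $2\Theta_k$ times the sum of the functions that Lemma 1 supplies for all the $a_J$ and $b_J$. Choose $\delta$ so small that
$$|C_k'(t)|\le2^{-k}t\ln^6(2/t)\ \text{ on }(0,1],\qquad\delta\max_I\sup|\chi_I'|\le2^{-k}.$$
By (2), $\nu(a_J^*)^2\le2\nu(a_J)^2+2\|a_J^*-a_J\|^2\mathcal E(\nu)$, and similarly for $b_J^*$. We may therefore choose $\epsilon$ so small that $|Q_{K_k}|\le2^{-k}\mathcal E+Q_{C_k}$. Set
$$\psi=\psi_0+\sum_{k\ge2}C_k,\qquad D(x,y)=\psi(x-y)+\sum_{k\ge2}K_k(x,y).$$
At most one $K_k$ is nonzero at any pair $(x,y)$, and $Q_D\ge\mathcal E/2$. By Schoenberg's criterion, $D(x,y)=\|X(x)-X(y)\|_2^2$ for some map $X$ into Hilbert space.

Taking $\nu$ supported on two points gives $D(x,y)\ge\psi_0(x-y)/2$. Thus $X$ is injective, and only parameters close to $x$ affect $F_x$ near zero. Also, $D(x,y)\to0$ as $|x-y|\to0$. So $X$ is continuous, and its range lies in a separable subspace. Finally, (1) gives $\psi'\sim\psi_0'$ at zero.

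*Step 4: regularity.* By the Borel–Cantelli lemma, almost every $x\in(0,1)$ satisfies the following for all large $k$: it lies in the core of its cell $I$, and $x/\delta_k$ has fractional part at most $1-2^{-k}$. Fix such an $x$. All $o(1)$ terms below are uniform as $k\to\infty$.

Put $\varphi_\pm(t)=D(x,x\pm t)$, and let $t\in S_k$. If the cell $J$ containing $x\pm t$ forms an active pair with $I$, of weight $\kappa$, then the corresponding one of the following formulas holds:
$$\begin{aligned}\varphi_+(t)&=\psi(t)+\kappa\,[a_J^*(x+t)+b_I^*(x)\chi_J(x+t)],\\ \varphi_-(t)&=\psi(t)+\kappa\,[b_J^*(x-t)+a_I^*(x)\chi_J(x-t)].\end{aligned}\tag{5}$$
Otherwise $\varphi_\pm(t)=\psi(t)$. Both $\kappa$ and $\psi'(t)$ equal $(1+o(1))\psi_0'(t)$. Hence, for large $k$,
$$|\varphi_\pm(t)-\psi(t)|\le5\delta\psi_0'(t),\qquad|\varphi_\pm'(t)|\ge\psi_0'(t)/(3L),\tag{6}$$
the second bound holding away from the break points.

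In particular, $\varphi_\pm\sim\psi_0$, and so $F_x(r)\sim F_0(r)\triangleq2\psi_0^{-1}(r^2)$. By (1), $F_0$ has LID $s$. This proves (b).

An active pair keeps $t$ at least $4^{-k}$ from the ends of $S_k$. By (6), $\varphi_\pm$ therefore maps $S_k$ onto $\psi(S_k)$, and the preimages of any small level lie within $O(\delta)$ of each other. As $\varphi_\pm$ is strictly monotone between break points, each such level has $O(1)$ preimages.

The density $p(z)$ of $D(x,U)$ is the sum of $1/|\varphi_\pm'|$ over these preimages. It is continuous for small $z>0$, because the contribution of each monotone piece vanishes at its ends. By (6), the function
$$R(z)\triangleq\tfrac12\,p(z)\,\psi_0'(\psi_0^{-1}(z))$$
is bounded near zero. Now $F_x'(r)=R(r^2)F_0'(r)$, and $F_0'(r)\to0$ as $r\to0$. Thus $F_x$ is $C^1$ up to zero and $\mathrm{ID}_{F_x}$ is bounded. It is strictly increasing because $\varphi_+$ is continuous and takes all small positive values. This proves (a).

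*Step 5: the local law of the density.* Call $t\in S_k$ *regular* if each of $x\pm t$ lies at least $10\delta$ inside the core of a cell forming an active pair with $I$. For regular $t$, put
$$z=\psi(t),\qquad\lambda=\delta\psi_0'(t),\qquad v=x/\delta,\qquad\tau=t/\delta .$$
By (6), all preimages of $[z,z+\lambda]$ have the form $t+\delta u$ with $|u|\le10$. On this range, (5) gives
$$\begin{aligned}(\varphi_+(t+\delta u)-z)/\lambda&=A(v+\tau+u)+B(v)-\tau+o(1),\\ (\varphi_-(t+\delta u)-z)/\lambda&=B(v-\tau-u)+A(v)-\tau+o(1).\end{aligned}\tag{7}$$

Discard those $u$ that correspond to the cusp modifications or to the decreasing pieces of $B$. They have measure $O(\eta)$, so this changes the image measures by $O(\eta)$ in total variation. There remain $O(1)$ intervals. On each, the derivative of the left side of (7) is $1+o(1)$ times that of the main term on the right.

By (4), *both* main terms carry Lebesgue measure on these intervals to the same density $g_k(\cdot-c)$ on their images, where $c=A(v)-\tau$. For each sign, the images are disjoint and cover $[0,1]$ apart from a set of mass $O(\eta)$ under this density.

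On each interval, the left side of (7) is the main term followed by a map that tends uniformly to the identity, with derivative tending uniformly to 1. Such a map changes the restriction of $g(\cdot-c)$ to a bounded interval by $o(1)$ in $L^1$, uniformly in $c$. This is immediate for continuous $g$, and follows in general by $L^1$ approximation.

The sum of the two image densities at $\zeta\in[0,1]$ is $\psi_0'(t)p(z+\lambda\zeta)=(2+o(1))R(z+\lambda\zeta)$. Since $g_k\to g$, we conclude that
$$\int_0^1|R(z+\lambda\zeta)-g(\zeta-c)|\,d\zeta=o(1).\tag{8}$$

*Step 6: entropy powers.* The regular values of $t$ form $O(2^k)$ intervals, which fill a proportion $1-O(2^{-k})$ of $S_k$. Tile their images under $\psi$ by consecutive windows $[z,z+\lambda]$. As $\delta\le16^{-k}$, the incomplete windows are negligible. From (8) and the boundedness of $R$, every continuous $\Phi$ satisfies
$$\frac1z\int_0^z\Phi(R)\to\mathbb E\Phi(W)\qquad(z\to0).$$
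It follows that $u\mapsto\Phi(R(w^2u^2))$ converges weak-* in $L^\infty(0,1)$ to the constant $\mathbb E\Phi(W)$. Finally,
$$Y_w(u)=R(w^2u^2)\cdot\frac{wF_0'(wu)}{F_x(w)},$$
and the second factor converges boundedly to $su^{s-1}$. For $s=1$, this uses $F_0'(r)\sim\text{const}\cdot\ln^{-7/2}(1/r)$. Taking $\Phi(y)=y^q$ proves (c) for $q\ne1$. Taking $\Phi(y)=y$ and $\Phi(y)=y\ln y$ proves it for $q=1$. □

**Corollary 1.** *Let $d>1$. There is a distribution in $\ell^2$ for which almost every query has growth index $s$ and satisfies $\mathrm{nHP}_q\to P_q(d)$ for all $q>0$ if and only if $1\le s\le d$. In that case the distance distributions can be taken to satisfy Theorem 4(a).*

**Proof:** Necessity follows from Theorem 2. For sufficiency, let $W=d/s$ with probability $(s-1)/(d-1)$, and otherwise let $W=(d/s)U^{d-1}$. For every $q>0$,
$$\mathbb EW^q=\Big(\frac ds\Big)^q\,\frac{1+q(s-1)}{1+q(d-1)}.$$
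Thus $\mathbb EW=1$, and the product of $W$ with an independent copy of $sU^{s-1}$ has the law of $dU^{d-1}$. Apply Theorem 4. □

### 4.5. Examples in the Manhattan Plane

Let $G_m$ have the Gamma distribution of shape $1/m$ and mean 1.

**Theorem 5.** *For each integer $m\ge1$ there is a compactly supported distribution on $(\mathbb R^2,\|\cdot\|_1)$ such that, at almost every query, $F$ is absolutely continuous, has growth index 1, and satisfies $\mathrm{nHP}_q(F,w)\to M_q(G_m)$ for all $q>0$.*

We have $\mathbb EG_m^q=m^q\Gamma(q+1/m)/\Gamma(1/m)$. For fixed $q$, the limit thus lies in $(0,1)$ and tends to 0 as $m\to\infty$. The reported dimension $P_q^{-1}(M_q(G_m))$ is therefore finite and can be made arbitrarily large. For $m=q=1$ it is approximately 2.96.

**Proof:** The Manhattan plane is isometric to $(\mathbb R^2,\|\cdot\|_\infty)$, in which we work. Constants may depend on $m$ and $q$.

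*Step 1: a random curve.* Put
$$\delta_1=1,\qquad\delta_{n+1}=\frac{\delta_n}{m(n+2)^{20}},\qquad r_n=\frac{\delta_n}{(n+2)^{10}},\qquad\epsilon_n=(n+2)\delta_{n+1}=O(n^{-9}r_n).$$
An *$n$-cell* is an interval $[j\delta_n,(j+1)\delta_n]\subseteq[0,1]$. Start with $Z_1(t)=t$ and $Z_2(t)=2t$.

Suppose that $Z_n$ is affine with slope $\pm n$ on each $n$-cell. On each such cell, divide the range of $Z_n$ into $mn$ equal parts, and choose one uniformly and independently. Let $Z_{n+2}$ traverse the same range between the same endpoints, at speed $n+2$, running through the chosen part $2m+1$ times. The total length is $(n+2)\delta_n$, as required. The break points of $Z_{n+2}$ lie in the grid
$$\Lambda_n=\frac{\delta_n}{m(n+2)}\mathbb Z\subseteq\delta_{n+1}\mathbb Z,$$
so the construction can continue.

The odd and even subsequences converge uniformly to the two coordinates of a curve $\gamma$. Our distribution is the law of $\gamma(U)$, for a typical realization of $\gamma$. If $\gamma_n$ has coordinates $Z_{n+1}$ and $Z_{n+2}$, ordered by parity, then $\|\gamma-\gamma_n\|_\infty\le\epsilon_n$.

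Fix an $n$-cell and an irrational point in its range under $Z_n$. The numbers of preimages of this point in the cell, under $Z_n,Z_{n+2},\dots$, form the process of Lemma 3. The image of Lebesgue measure under $Z_{n+2j}$ has density $N_j/(n+2j)$ there. By Fubini's theorem, these densities converge in $L^1$ in expectation. The limiting coordinate therefore almost surely has a density on this range, whose value at almost every point is distributed as $V_n/n$. In particular, both marginals of $\gamma(U)$ are absolutely continuous, and hence so is every distance distribution.

The image of an $n$-cell under $\gamma$ lies in the rectangle formed by its ranges under $Z_n$ and $Z_{n+1}$. Since $Z_{n+1}$ is strictly monotone on each $n$-cell, induction shows that distinct $n$-cells have rectangles with disjoint interiors. A double point of $\gamma$ must then lie on one of countably many rectangle boundaries, and these carry no mass.

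*Step 2: the growth index.* By Borel–Cantelli, almost every $t_0$ satisfies $\mathrm{dist}(t_0,\Lambda_n)>r_n$ for all large $n$. By Fubini's theorem, it suffices to fix such an irrational $t_0$ for which $\gamma(t_0)$ is almost surely not a double point, and to prove the conclusion almost surely at $\gamma(t_0)$.

For large $n$, both $Z_n$ and $Z_{n+1}$ are affine on $T_n=[t_0-r_{n-1},t_0+r_{n-1}]$. Put $\rho(t)=\|\gamma(t)-\gamma(t_0)\|_\infty$ and $\rho_n(t)=\|\gamma_n(t)-\gamma(t_0)\|_\infty$. On $T_n$,
$$|\rho-\rho_n|\le\epsilon_n,\qquad(n+1)|t-t_0|-\epsilon_n\le\rho_n(t)\le(n+2)|t-t_0|+\epsilon_n.\tag{9}$$
Thus $\rho>r_j$ on $T_j\setminus T_{j+1}$ for large $j$. As $\gamma(t_0)$ is not a double point, compactness gives $\{\rho\le r_{n-1}\}\subseteq T_n$ for large $n$. Consequently,
$$F(w)=(1+o(1))\,2w/n\qquad\text{uniformly for }r_n\le w\le r_{n-1}.\tag{10}$$
Since $r_{n-1}/r_n\to\infty$, the growth index is 1.

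*Step 3: concentration.* For each $(n+1)$-cell $c\subseteq T_n$, let $f_c$ be the density of the image under $\rho$ of Lebesgue measure on $c$. Put $f=\sum_cf_c$. For large $n$, $F'=f$ almost everywhere on $(0,r_{n-1})$.

Each $f_c$ is supported within $\epsilon_n$ of $\rho_n(c)$. It is bounded by a sum of four translates or reflections of the two coordinate densities of $c$. On $T_n$, the function $\rho_n$ is $O(1)$-to-one, with slopes of modulus $n+1$ or $n+2$. So each radius belongs to only $O(1)$ of these supporting intervals.

Let $\Phi(y)$ be $y^q$ or $1+y\ln y$, both of which are nonnegative. For $r_n\le w\le r_{n-1}$, put
$$I_n(w)=\frac1w\int_0^w\Phi\big(nf(r)/2\big)\,dr .$$
Only $O(1)$ cells around $t_0$ affect the part $r\le\epsilon_n$. By Lemma 3, that part has expectation $O(\epsilon_n/w)=O(n^{-9})$.

Now condition on $Z_1,\dots,Z_{n+2}$ and on all later choices inside the $(n+1)$-cell containing $t_0$. This fixes $\gamma(t_0)$ and $\rho_n$, and makes the other $f_c$ independent. For almost every $r>\epsilon_n$, the integrand has bounded conditional second moment. Its values at radii more than $3\epsilon_n$ apart are conditionally independent. The part $r>\epsilon_n$ therefore has conditional variance $O(n^{-9})$.

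*Step 4: the conditional mean.* By (9), only $|t-t_0|\le w/n$ matters. On each half of this interval, $\rho_n$ takes every value in $[\epsilon_n,w]$ and has total variation at most $(n+2)w/n$. Outside a set of measure $O(w/n)$, each such value thus has exactly one preimage on each side of $t_0$.

Call a cell *tied* if the two terms in the maximum defining $\rho_n$ come within $2\epsilon_n$ of each other on it. Their difference is piecewise affine, with $O(1+w/\delta_n)$ pieces and slopes of modulus at least 1. There are therefore $O(n(1+w/\delta_n))$ tied cells, and their supporting intervals have total length $O(n^{-8}w)$.

On an untied cell $c$, a single coordinate determines $\rho$, with constant sign. So $f_c$ is a translate or reflection of that coordinate's density, supported on $\rho_n(c)$. Outside a set of radii of measure $O(w/n)$, the conditional law of $nf(r)/2$ is thus that of
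$$\frac12\Big(\frac ni\,V_i+\frac nj\,V_j'\Big),\qquad i,j\in\{n+1,n+2\},$$
where $V_j'$ is a copy of $V_j$ independent of $V_i$. By Lemma 3, these laws tend to that of $G_m$, with all moments bounded. The part $r>\epsilon_n$ of $I_n(w)$ therefore has conditional mean $\mathbb E\Phi(G_m)+o(1)$, uniformly in $w$ and in the conditioning.

*Step 5: all radii.* Choose $O(n\ln n)$ radii spanning $[r_n,r_{n-1}]$, with consecutive ratios at most $1+1/n$. The Markov and Chebyshev inequalities and Borel–Cantelli show that almost surely $I_n(w)\to\mathbb E\Phi(G_m)$, uniformly over these radii. Since $wI_n(w)$ is nondecreasing, the convergence extends to all radii.

By (10), $Y_w(u)=(1+o(1))\,nf(wu)/2$, with a factor independent of $u$. This proves the claimed limit almost surely for all rational $q$. It follows for every $q>0$, because $M_q$ is nonincreasing in $q$ and $M_q(G_m)$ is continuous in $q$. □

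## 5. Estimation and Feature Representation

The population version of the entropy power estimator of [1] solves $P_1(\hat d)=\mathrm{nHP}_1(F,w)$ for $\hat d\ge1$. When the growth index is $s\ge1$, Theorem 3(a) shows that $\liminf_{w\to0}\hat d\ge s$. By Corollary 1, its limit can be any $d\ge s$ at almost every query. Comparing different orders does not detect the error, since all of them can return the same $d$.

Likewise, distributions with different growth indices in $[1,d]$ can have identical limiting entropy power features of all orders. The cumulative entropy does separate them. It depends on $F$ rather than $F'$, and dominated convergence gives its normalized limit $s/(s+1)^2$ in each of our examples.

These statements concern population quantities. We make no claim that a fixed number of nearest neighbors resolves the fine oscillations in our constructions.

## 6. Conclusion

Tail entropy powers that agree at all orders with LID $d>1$ confine the growth index to $[1,d]$, and no smaller range is valid. This remains true for continuously differentiable distance distributions at almost every query in Hilbert space. For any single order, arbitrarily large overstatement already occurs in the Manhattan plane. We leave open whether a positive but incorrect limit can occur at almost every query in finite-dimensional Euclidean space.
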